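\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\algname}{DP-RELAY}

\begin{document}
\title{The Optimal Delay of Private Change Detection for Multiple Data Streams without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential detection of a change in an unknown subset of many heterogeneous data streams when no party is trusted with raw data. Each device has one differential privacy budget for its entire stream. We determine the optimal first-order delay, with its exact constant, over all fully interactive protocols. The answer is a min-cut formula that replaces the classical sum of Kullback--Leibler numbers. Let $\gamma$ be the average run length, and let $J$ be an explicit capacity determined by the budgets and the numbers of streams and affected streams. If $J\sim\rho\log\gamma$ with $\rho<1$, the smallest achievable delay quantile is $\gamma^{1-\rho+o(1)}$. If $\rho>1$, it is logarithmic in $\gamma$. Above this threshold, $\gamma^{o(1)}$ identical streams are exactly as fast, to first order, as one stream observed in the clear. The optimum is attained by \algname, in which each device casts at most one noisy vote. We also prove that feedback can improve the first-order constant, and that Lorden's worst-case delay can be exponentially larger than Pollak's conditional delay.
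\end{abstract}

\section{Introduction}

The main reason to monitor many streams together is that their evidence adds up. Under an average run length (ARL) constraint $\gamma$, a change in a set $A$ of streams can be detected with delay about $\log\gamma/\sum_{k\in A}I_k$, where $I_k$ is the Kullback--Leibler number of stream $k$ \cite{Lorden,Mei2010}.

Zhang, Xie and Zhang \cite{ZXZ} showed that this gain survives under differential privacy (DP), up to a factor depending on the budget and the sensitivity. Their DP-SUM-CUSUM is run by a curator who sees all the data, and it hides one observation of one stream. In their motivating applications, such as consumer devices, a stream belongs to one person. That person would like to hide the whole stream, and to hide it from the monitor too. We ask how quickly a change can be detected under this requirement.

We answer the question to first order, allowing arbitrary interaction. The streams fall into classes $g$, each with its own densities and budget. A class has a \emph{capacity} $J_g$, which does not grow with time. It also has a \emph{reach} $B_g(n)$ after $n$ observations, which is about $nI_g$ unless the class has polynomially many streams in $\gamma$. Theorem~\ref{thm:main} shows that the optimal delay $n$ is governed by
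\begin{equation}\label{eq:informal}
\log\frac{\gamma}{n}\approx\min_{\cS}\Big\{\sum_{g\in\cS}J_g+\max_{g\notin\cS}B_g(n)\Big\},
\end{equation}
where $\cS$ ranges over sets of classes. Capacities add, but Kullback--Leibler numbers do not. Informally, a device can afford to signal only about once, so it must be able to recognize the right moment from its own data and from what others have revealed. Formula \eqref{eq:informal} gives a sharp threshold on the number of streams, the delay exponent below the threshold, and the delay constant above it.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:method} describes \algname{} and proves its privacy, ARL and delay guarantees. Section~\ref{sec:lower} proves the matching converse and treats Lorden's criterion. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} states what remains open.

\subsection{Related Work}

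Non-private detection in an unknown subset of streams is studied in \cite{Mei2010,XS,Chan}. Chan \cite{Chan} relates the Gaussian case to the sparse-mixture boundary of Ingster and of Donoho and Jin \cite{DJ}. A curve of the same shape appears in Section~\ref{sec:num}. In non-private decentralized detection, sensors with full local memory attain the centralized first-order delay without feedback \cite{Mei2005}. Private change detection with a curator is studied in \cite{Cummings,XZ,ZXZ}. The locally private methods of \cite{BY,ZLZX,Yadav} give every observation a fresh budget.

The closest work is that of Joseph, Roth, Ullman and Waggoner \cite{JRUW}, whose privacy model we use. They track a mean using a capped number of noisy votes per user, with less confident users voting less often. Their guarantee needs changing groups of size of order $\sqrt{K\log\gamma}/\eps$ among $K$ users, and epochs of length of order $\log^2\gamma\,\log(K\gamma)$ for a change of constant size. We take both voting ideas from them. Our randomizer is unary encoding \cite{RAPPOR,Wang}. The constant $C(1,\eps)$ below is the maximal divergence of a bounded-range mechanism \cite{DDR}, and the use of two-point extremal laws follows \cite{KOV,DDR}.

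Lower bounds up to constant factors are known for locally private heavy hitters and selection \cite{BS,Ullman}, and for fully interactive estimation and testing \cite{DR,JMNR}. The factorization \eqref{eq:product} is standard there, and our use of Bessel's inequality is akin to \cite{Ullman,ACST}. Selecting a time block with few false alarms is due to Lai \cite{Lai}. To our knowledge, formula \eqref{eq:informal}, the relay attaining it, and the submartingale argument giving exact constants under full interaction are new.

\section{Problem Setup and Preliminaries}\label{sec:setup}

There are $K$ independent streams $X^k=\{X^k_t\}_{t\ge1}$ of independent observations, and device $k$ holds stream $k$. The streams form $G$ classes. Class $g$ has $K_g$ streams, a budget $\eps_g\in(0,\infty)$, and known densities $f_{0,g}\ne f_{1,g}$ with $f_{1,g}\ll f_{0,g}$. A class parameter with subscript $k$ refers to the class of stream $k$.

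After an unknown time $\tau\ge0$, the streams in an unknown set $A$ switch from $f_{0,k}$ to $f_{1,k}$. We call $A$ \emph{admissible} if it contains at least $m_g$ streams of each class $g$, where $1\le m_g\le K_g$ are given. We write $\Pro^A_\tau$ for this law and $\Pro_\infty$ for the law with no change. Define
\[
\ell_g=\log\frac{f_{1,g}}{f_{0,g}},\qquad I_g=\int f_{1,g}\ell_g,\qquad \psi_g(\theta)=\log\int f_{1,g}e^{\theta\ell_g}.
\]
We assume $\psi_g(1)<\infty$, which allows unbounded $\ell_g$. Then $\ell_g$ has finite variance under $f_{1,g}$, and $\psi_g(\theta)/\theta\downarrow I_g$ as $\theta\downarrow0$. The CUSUM statistic $S^k_t=\max\{0,S^k_{t-1}+\ell_k(X^k_t)\}$, $S_0^k=0$, satisfies $\Pro_\infty(S^k_t\ge x)\le e^{-x}$, by time reversal and Doob's inequality.

\begin{definition}[Protocol]
A public board starts with a random seed posted by a center. After the observations of time $t$ arrive, a fixed finite number of messages are posted one at a time. This number is arbitrary, and all alphabets are countable. The board determines who posts next. The law of a message of the center depends only on the board. The law of a message of device $k$ depends on the board and on $X_1^k,\dots,X_t^k$. The alarm $\T\ge1$ is a stopping time of the board, which continues after $\T$, possibly with blanks. A protocol has \emph{no feedback} if the order of speakers is fixed and each device reads only the seed and its own messages.
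\end{definition}

\begin{definition}[Stream-level local DP]\label{def:dp}
A protocol is \emph{private} if $\Pro(z\mid\mathbf x)\le e^{\eps_k}\Pro(z\mid\tilde{\mathbf x})$ for every finite board $z$, every $k$, and all data $\mathbf x,\tilde{\mathbf x}$ that differ only in stream $k$, at any number of times.
\end{definition}

Grouping the message probabilities by speaker gives
\begin{equation}\label{eq:product}
\Pro(z\mid\mathbf x)=\pi_0(z)\prod_{k=1}^K\pi_k(z\mid x^k).
\end{equation}
This also holds if devices keep private random states. Privacy means that $\pi_k(z\mid x)\le e^{\eps_k}\pi_k(z\mid\tilde x)$ for all $x,\tilde x$ and every attainable $z$.

We require $\Exp_\infty[\T]\ge\gamma$ and consider three measures of delay. For fixed $\beta\in(0,1)$, let
\begin{align*}
D_\beta(\T)&=\min\Big\{n\ge1:\ \sup_{\tau,A}\Pro^A_\tau(\T>\tau+n\mid\T>\tau)\le\beta\Big\},\\
\mathrm{CADD}(\T)&=\sup_{\tau,A}\Exp^A_\tau[\T-\tau\mid\T>\tau],\\
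\mathrm{WADD}(\T)&=\sup_{\tau,A}\operatorname{ess\,sup}\Exp^A_\tau[(\T-\tau)^+\mid\text{data and board up to time }\tau].
\end{align*}
The suprema run over admissible $A$ and over $\tau$ with $\Pro_\infty(\T>\tau)>0$. The last two criteria are those of Pollak \cite{Pollak} and Lorden \cite{Lorden}. Let $D^*_\beta(\gamma)$ and $\mathrm{CADD}^*(\gamma)$ be the infima over private protocols meeting the ARL constraint.

We next define the quantities in \eqref{eq:informal}. Let $\kl$ be the binary relative entropy, and put
\begin{equation}\label{eq:C}
q^+=\frac{e^\eps q}{1-q+e^\eps q},\qquad C(p,\eps)=\max_{0\le q\le1}\kl\big(q+p(q^+-q)\,\|\,q\big).
\end{equation}
With $p_g=m_g/K_g$ and $M_g=m_g^2/K_g$, the capacity and the reach of class $g$ are
\[
J_g=K_g\,C(p_g,\eps_g),\qquad B_g(n)=\min_{0<\theta\le1}\frac{n\psi_g(\theta)+\frac{1+\theta}{2}\log(1+M_g)}{\theta}.
\]
A subscript $\cS\subseteq[G]$ denotes a sum over $g\in\cS$, as in $J_\cS$ and $M_\cS$. The letter $c$ denotes constants depending only on $\beta$, $G$ and the budgets.

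\begin{lemma}\label{lem:C}
For $0<p\le p'\le1$, we have $p^2/c\le C(p,\eps)\le cp^2$ and $C(p',\eps)\le C(p,\eps)+cp'(p'-p)$. Every maximizer in \eqref{eq:C} has $q(1-q)\ge1/c$. In particular, $M_g/c\le J_g\le cM_g$.
\end{lemma}

\begin{proof}
Let $\Delta=q^+-q\le(e^\eps-1)q(1-q)$ and $F(p)=\kl(q+p\Delta\|q)$. For $x\in[q,q^+]$ we have $x(1-x)\ge e^{-\eps}q(1-q)$, so $0\le F''\le cq(1-q)$. Since $F(0)=F'(0)=0$, we get $F'(p)\le cp$ and $F(p)\le cp^2q(1-q)$. Pinsker's inequality at $q=1/2$ gives $C(p,\eps)\ge p^2/c$. All the claims follow.
\end{proof}

As $\gamma\to\infty$, we keep $G$, the densities and the budgets fixed. The numbers $K_g$ and $m_g$ may vary in any way for which the limits
\[
\rho_g=\lim\frac{J_g}{\log\gamma}\in[0,\infty],\qquad \kappa_g=\lim\frac{\log(1+M_g)}{\log\gamma}\in[0,\infty)
\]
exist. Note that $\kappa_g>0$ forces $\rho_g=\infty$. Let $\rho=\sum_g\rho_g$, and define
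\begin{equation}\label{eq:dstar}
d_g(y)=\sup_{0<\theta\le1}\frac{\big(\theta y-\frac{1+\theta}{2}\kappa_g\big)^+}{\psi_g(\theta)},\qquad
d^*(y)=\max_{\cS:\,\rho_\cS<y}\ \min_{g\notin\cS}\ d_g(y-\rho_\cS),
\end{equation}
the latter for $0<y<\rho$. If $\kappa_g=0$, then $d_g(y)=y/I_g$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\tau$ and $A$.

\section{Proposed Method: \algname}\label{sec:method}

The center holds a poll every $w$ steps. In a poll it asks the classes in turn, and it continues only while their answers indicate a change. Each device watches for a local evidence event $E^k_t$ and spends its single vote when it is asked while the event holds. Later classes are asked rarely, so they can accept weaker evidence without wasting their votes.

\begin{algorithm}[h]
\caption{\algname}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Integers $n,w,H$; classes $1,\dots,G'$ with parameters $q_g,u_g,b_g$ and events $E^k_t$.
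\State Draw a uniform residue modulo $w$. The polls are the times $t\in[n,H)$ with this residue.
\For{each poll $t$}
\For{$g=1,\dots,G'$}
\State Ask class $g$. Each of its devices is independently \emph{sampled} with probability $u_g$, and otherwise posts a blank.
\State A sampled device $k$ \emph{votes} if $E^k_t$ holds and it has not voted before.
\State A sampled device posts $Y^k_t\sim\mathrm{Bernoulli}(q_g^+)$ if it votes now, and $Y^k_t\sim\mathrm{Bernoulli}(q_g)$ otherwise.
\State Let $Z_{g,t}=\sum_{k\text{ sampled}}(Y^k_t-\bar q_{g,t})$. The class \emph{passes} if $Z_{g,t}\ge b_g$. If it fails, go to the next poll.
\EndFor
\State Stop with $\T=t$.
\EndFor
\State Stop with $\T=H$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $\bar q_{g,t}$ is the mean of $Y^k_t$ for a sampled device with pre-change data, when the times at which class $g$ has been asked are treated as fixed. It depends only on $f_{0,g}$ and public information, and $0\le\bar q_{g,t}-q_g\le\Pro_\infty(E^k_t)$.

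\begin{theorem}[Privacy]
\algname{} is private in the sense of Definition~\ref{def:dp}.
\end{theorem}

\begin{proof}
The board shows when device $k$ was sampled. Hence the board and the stream $x$ determine when it votes, which happens at most once. So $\pi_k(z\mid x)$ is a factor free of $x$, multiplied by one of $(1-q_k^+)/(1-q_k)$, $1$ and $q_k^+/q_k$. The largest of these is $e^{\eps_k}$ times the smallest.
\end{proof}

We now choose the parameters. Fix $y\in(0,1]$ with $y<\rho$, and fix $d>d^*(y)$. Set
\[
n=\lceil d\log\gamma\rceil,\qquad w=\lceil n^{3/4}\gamma^{1-y}\rceil,\qquad H=\lceil2\gamma\rceil .
\]
There are then at most $\gamma^{y+o(1)}$ polls.

To order the classes, start with $\cS=\emptyset$. While $\rho_\cS\le y$, append a class $g\notin\cS$ with $d_g(y-\rho_\cS)<d$. One exists by \eqref{eq:dstar} if $\rho_\cS<y$, and because $d_g(0)=0$ if $\rho_\cS=y$. Discard the selected classes with $\rho_g=0$, and relabel the other selected classes $1,\dots,G'$ in order. Then
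\begin{equation}\label{eq:order}
y_g:=y-\sum_{i<g}\rho_i\ge0,\qquad d>d_g(y_g),\qquad \rho_{G'}>y_{G'}.
\end{equation}
Only class $G'$ can have $\rho_g=\infty$.

Let $q_g$ attain $C(p_g,\eps_g)$, and put $\Delta_g=q_g^+-q_g$. By Lemma~\ref{lem:C}, $\Delta_g\ge1/c$. If $\kappa_g=0$, take
\[
u_g=1,\qquad E^k_t=\{S^k_t\ge(n-n^{2/3})I_g\},\qquad b_g=(1-n^{-1/4})m_g\Delta_g .
\]
If $\kappa_g>0$, take
\[
u_g=\gamma^{-\zeta}\min\{1,\gamma^{-y_g}/\nu_0\},\qquad E^k_t=\Big\{\sum_{i=t-n+1}^t\ell_g(X^k_i)>nx\Big\},\qquad b_g=\tfrac14m_gu_g\nu_1\Delta_g .
\]
Here $\nu_0$ and $\nu_1$ are the probabilities of $E^k_t$ under $f_{0,g}$ and $f_{1,g}$, and $x,\zeta$ come from the next lemma.

\begin{lemma}\label{lem:large}
If $\kappa_g>0$, there are constants $x,\zeta>0$ such that $\nu_0=o(\nu_1)$ and $M_gu_g\nu_1^2\ge\gamma^\zeta$ for large $\gamma$.
\end{lemma}

\begin{proof}
Write $\kappa,\psi,I$ for the parameters of class $g$, and let $\psi^*$ be the convex conjugate of $\psi$. Consider maximizing the concave function $\kappa+d(x-\psi^*(x))$ subject to $d\psi^*(x)\le\kappa/2$. The value is at most $\kappa+d\psi(1)$, and $x=I$ is strictly feasible since $\psi^*(I)=0$. By Lagrange duality there is $s\ge0$ such that, with $\theta=1/(1+s)$, the value equals
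\[
\kappa+\frac{s\kappa}{2}+\frac d\theta\sup_x\{\theta x-\psi^*(x)\}=\frac{d\psi(\theta)+\frac{1+\theta}2\kappa}{\theta}.
\]
This exceeds $y_g$ by \eqref{eq:order}, so some feasible $x_0$ has objective above $y_g$. We may assume $x_0\ge I$. Moving $x_0$ slightly towards $I$ makes the constraint strict. Hence there is $x\in(0,x_0)$ with
\[
\kappa-2d\psi^*(x_0)>0,\qquad \kappa+dx-d\psi^*(x_0)-y_g>0 .
\]
Cram\'er's lower bound gives $\nu_1\ge\gamma^{-d\psi^*(x_0)-o(1)}$, and a change of measure gives $\nu_0\le e^{-nx}\nu_1$. Therefore
\[
M_gu_g\nu_1^2\ge\gamma^{-\zeta}\min\{M_g\nu_1^2,\ M_g\nu_1e^{nx}\gamma^{-y_g}\}.
\]
Since $M_g=\gamma^{\kappa+o(1)}$, the right side exceeds $\gamma^\zeta$ for small $\zeta$ and large $\gamma$.
\end{proof}

In the next two proofs we let the polls continue after an alarm, which does not alter $\T$. Let $\mathcal G_g$ be generated by the seed and by all messages of the classes before $g$. It determines when class $g$ is asked. Given $\mathcal G_g$, the devices of class $g$ are independent, and each unaffected device contributes a centered term to $Z_{g,t}$.

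\begin{theorem}[ARL of \algname]\label{thm:arl}
We have $\Pro_\infty(\T<H)\to0$. Hence $\Exp_\infty[\T]\ge\gamma$ for large $\gamma$.
\end{theorem}

\begin{proof}
We bound the probability, given $\mathcal G_g$, that class $g$ passes when asked. If $\kappa_g=0$, Chernoff's bound gives
\[
\exp\big\{-K_g\,\kl\big(\bar q_{g,t}+(1-n^{-1/4})p_g\Delta_g\,\|\,\bar q_{g,t}\big)\big\}.
\]
Use the identity $\kl(q+a\|q)=a^2\int_0^1\frac{(1-s)\,ds}{(q+sa)(1-q-sa)}$. By Lemma~\ref{lem:C} the points $q+sa$ stay away from $0$ and $1$, and $\bar q_{g,t}-q_g\to0$ uniformly. So the bound is $e^{-(1+o(1))J_g}$.

If $\kappa_g>0$, each term of $Z_{g,t}$ lies in $[-1,1]$ and has variance at most $u_g$. As $b_g\le K_gu_g$, Bernstein's inequality and Lemma~\ref{lem:large} bound the probability of a deviation of size $b_g$ in a given direction by
\begin{equation}\label{eq:bern}
\exp\{-b_g^2/(4K_gu_g)\}\le\exp(-\gamma^\zeta/c).
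\end{equation}

Multiplying these bounds and summing over the polls gives
\begin{equation}\label{eq:asked}
\Exp_\infty[\text{number of polls at which class $g$ is asked}]\le\gamma^{y_g+o(1)}.
\end{equation}
Since $\rho_{G'}>y_{G'}$, the expected number of polls at which class $G'$ passes tends to zero.
\end{proof}

\begin{theorem}[Delay of \algname]\label{thm:delay}
We have $\sup_{\tau,A}\Pro^A_\tau(\T>\tau+n+w\mid\T>\tau)\to0$. If $\rho=\infty$ and $y=1$, a private modification that meets the ARL constraint has $\mathrm{CADD}\le(d+o(1))\log\gamma$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:arl}, $\Pro^A_\tau(\T>\tau)=1-o(1)$ for $\tau<H$, so unconditional bounds suffice. We may assume $\tau+n+w<H$. Let $t^*<\tau+n+w$ be the first poll at or after $\tau+n$. We show that every class passes at $t^*$ with probability $1-o(1)$.

There is $\eta>0$ with $u_g\Pro_\infty(E^k_t)\le\gamma^{-y_g-2\eta}$ for each selected class and large $\gamma$. This follows from $dI_g>y_g$ when $\kappa_g=0$, and from the choice of $u_g$ otherwise. Consider the following two $\mathcal G_g$-measurable events:
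\begin{itemize}
\item no poll lies in $(\tau+n-2n^{2/3},\tau+n)$;
\item class $g$ is asked at most $\gamma^{y_g+\eta}$ times up to time $\tau$.
\end{itemize}
Both have probability $1-o(1)$, the first because $w\ge n^{3/4}$ and the second by \eqref{eq:asked} and Markov's inequality. Condition on $\mathcal G_g$, and suppose that both hold and that class $g$ is asked at $t^*$. Each of its devices has voted by time $\tau$ with probability at most $\gamma^{-\eta}$.

Suppose $\kappa_g=0$, and let $k$ be affected. For $\tau<t\le\tau+n-2n^{2/3}$,
\[
S^k_t\le S^k_\tau+(n-2n^{2/3})I_g+2\max_{s\le n}\Big|\sum_{i=\tau+1}^{\tau+s}\big(\ell_g(X^k_i)-I_g\big)\Big|.
\]
By Kolmogorov's inequality and the tail bound on $S_\tau^k$, the event $E^k_t$ holds at some such $t$ with probability $O(n^{-1/3})$. Also, $S^k_{t^*}$ is at least the sum of the last $n$ log-likelihood ratios, all of which are post-change. So $E^k_{t^*}$ fails with probability $O(n^{-1/3})$ by Chebyshev's inequality. Thus device $k$ votes at $t^*$ with probability $1-O(n^{-1/3})$, and the mean of $Z_{g,t^*}$ is at least $b_g+\frac12n^{-1/4}m_g\Delta_g$. By Hoeffding's inequality, the class fails with probability at most $\exp(-M_g\Delta_g^2/(2\sqrt n))$. This tends to zero because $\rho_g>0$.

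Suppose $\kappa_g>0$. A device is sampled in $(\tau,t^*)$ with probability at most $nu_g=o(1)$. This event, and a vote by time $\tau$, are jointly independent of the window defining $E^k_{t^*}$. So an affected device votes at $t^*$ with probability at least $(1-o(1))u_g\nu_1$. Since $\nu_0=o(\nu_1)$, the mean of $Z_{g,t^*}$ is at least $2b_g$, and \eqref{eq:bern} bounds the probability of failure. A union bound over $g$ proves the first claim.

For the second claim, take a class with $\rho_g=\infty$, so that $m_g\ge M_g\gg\log\gamma$. Use the seed to split it uniformly into two halves. By Hoeffding's inequality for sampling without replacement, both halves contain at least $m_g/3$ affected streams, except with probability $o(\gamma^{-2})$. The first half, with $\lceil m_g/3\rceil$ in place of $m_g$, has the same $(\rho_g,\kappa_g)$ and takes the place of class $g$.

The second half runs a separate one-class relay. It is polled at the multiples of $n'=\lceil4\log\gamma/I_g\rceil$, with $u=1$, $q=q_g$, evidence $\{S^k_t\ge2\log\gamma\}$ and threshold $m_g\Delta_g/12$. We stop when either relay stops. With probability $1-o(1)$, an affected device in the second half votes at one of the first two of its polls after $\tau$. So at one of these two polls, the same for all such devices, it votes with probability at least $1/2-o(1)$. By Hoeffding's inequality, a miss at that poll has probability at most $e^{-M_g/c}=o(\gamma^{-2})$, and so does a false alarm at any given poll. Thus the conclusion of Theorem~\ref{thm:arl} persists, and
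\[
\Exp^A_\tau[(\T-\tau)^+]\le n+w+2n'\cdot o(1)+H\cdot o(\gamma^{-2})=(d+o(1))\log\gamma.\qedhere
\]
\end{proof}

\section{Lower Bounds and Optimality}\label{sec:lower}

An interactive protocol can question a device many times and adapt to the answers. The idea of the converse is to follow the largest and the smallest likelihood ratio of each device over a family of possible laws for its stream. The first is a bounded submartingale and the second a bounded supermartingale, so they barely move in a typical time block. In such a block the likelihood ratio of the device is essentially confined to an interval known in advance, and this limits its contribution to $C(p,\eps)$.

We begin with a change-of-measure lemma, in which the process $Q$ measures exceptional behavior.

\begin{lemma}\label{lem:com}
Let $(\cF_r)_{r=0}^R$ be a filtration. Let $\mu_k$ be finitely many adapted processes with $\mu_k(0)=1$ and $1/c_0\le\mu_k\le c_0$, such that the product of any subfamily is a $P$-martingale. Put $\Lambda=\prod_k\mu_k$ and $d\bar P=\Lambda(R)\,dP$. Let $Q\ge0$ be a $P$-submartingale with $Q(0)=0$ and increments at most $c_0$. Let $s_k$ be $\cF_0$-measurable with $|s_k|\le c_0$. Suppose there are constants $J\ge0$ and $v\ge1$ such that, whenever $Q(r)\le1+c_0$,
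\begin{equation}\label{eq:hyp}
\sum_k(\mu_k(r)-1)^2\le v,\qquad\sum_k\Big[\log\mu_k(r)-s_k\Big(\frac1{\mu_k(r)}-1\Big)\Big]\le J+\sqrt v .
\end{equation}
Then every $F\in\cF_R$ with $\bar P(F)\ge\alpha>0$ satisfies
\[
P(F)+\Exp_P[Q(R)]\ge\exp(-J-c_1\sqrt v),
\]
where $c_1$ depends only on $c_0$ and $\alpha$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $r$ with $Q(r)\ge1$, or $R$ if there is none. Then \eqref{eq:hyp} holds at $\sigma$. The event $F'=F\cup\{\max_rQ(r)\ge1\}$ lies in $\cF_\sigma$.

By optional stopping, $\Exp_{\bar P}[1/\mu_k(\sigma)]=\Exp_P[\prod_{i\ne k}\mu_i(\sigma)]=1$. Likewise $\Exp_{\bar P}[1/(\mu_k(\sigma)\mu_l(\sigma))]=1$ for $k\ne l$. Both identities also hold given $\cF_0$. So under $\bar P$ the variables $s_k(1/\mu_k(\sigma)-1)$ are centered and uncorrelated, and their sum has variance at most $c_0^4v$. By Chebyshev's inequality and \eqref{eq:hyp},
\[
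\log\Lambda(\sigma)\le a:=J+\sqrt v+c_0^2\sqrt{2v/\alpha}
\]
with $\bar P$-probability at least $1-\alpha/2$. Hence $P(F')=\Exp_{\bar P}[\Lambda(\sigma)^{-1};F']\ge e^{-a}\alpha/2$. Doob's inequality gives $P(F')\le P(F)+\Exp_P[Q(R)]$.
\end{proof}

\begin{theorem}[Non-asymptotic converse]\label{thm:lower}
Suppose a private protocol has $\Exp_\infty[\T]\ge\gamma$ and $D_\beta(\T)\le n$. Then for every $\cS\subseteq[G]$,
\begin{equation}\label{eq:converse}
\log\frac\gamma n\le J_\cS+B+c\sqrt{1+J_\cS},\qquad B:=\max_{g\notin\cS}B_g(n),
\end{equation}
where $B=0$ if $\cS=[G]$. If the protocol has no feedback, $J_\cS+B$ can be replaced by $\max\{J_\cS,B\}$.
\end{theorem}

\begin{proof}
Call a device \emph{inner} if its class is in $\cS$, and \emph{outer} otherwise.

\emph{Step 1: Likelihood ratios.} Let $\tau_j=(j-1)n$, and let block $j$ be the times in $(\tau_j,\tau_j+n]$. Since $\sum_j\Pro_\infty(\T>\tau_j)\ge\gamma/n$, there is a finite $N$ with
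\begin{equation}\label{eq:N}
\sum_{j=1}^N\Pro_\infty(\T>\tau_j)\ge\frac{\gamma}{2n}.
\end{equation}
Let $\cF_r$ be generated by the seed and the first $r$ messages. Let $r_j$ be the number of messages up to the end of block $j$, with $r_0=0$. By \eqref{eq:product}, the $\Pro_\infty$-posterior of $X^k$ given $\cF_r$ has density
\[
\phi_{k,r}(x)=\frac{\pi_k(z\mid x)}{\int\pi_k(z\mid x')\,dx'}
\]
with respect to its prior, where $z$ is the current board. Here and below, integrals are taken against that prior. By privacy, $\sup\phi_{k,r}\le e^{\eps_k}\inf\phi_{k,r}$, so $e^{-\eps_k}\le\phi_{k,r}\le e^{\eps_k}$. The function $\phi_{k,r}$ changes only when device $k$ speaks. For $r\le r_{j-1}$ it depends only on the blocks before $j$.

Let $L_{k,j}=\prod_{t\in\text{block }j}e^{\ell_k(X^k_t)}$. For $\Gamma\subseteq[N]$, define the $\Pro_\infty$-martingale
\[
\lambda_{k,\Gamma}(r)=\Exp_\infty\Big[\prod_{j\in\Gamma}L_{k,j}\,\Big|\,\cF_r\Big]=\int\phi_{k,r}\prod_{j\in\Gamma}L_{k,j}.
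\]
Write $\lambda_{k,j}=\lambda_{k,\{j\}}$, and note that $\lambda_{k,j}(r_{j-1})=1$.

Draw $A$ at random, including each device of class $g$ independently with probability $p'_g=\min\{1,(m_g+4G\sqrt{m_g})/K_g\}$. By Chebyshev's inequality, $A$ is admissible with probability at least $1/2$. By Lemma~\ref{lem:C},
\begin{equation}\label{eq:pprime}
K_gp_g'^2\le cM_g,\qquad K_gC(p'_g,\eps_g)\le J_g+c\sqrt{M_g}.
\end{equation}
By \eqref{eq:product}, for $r_{j-1}\le r\le r_j$, the mixture of the laws $\Pro^A_{\tau_j}$ has likelihood ratio $\prod_k\mu_k(r)$ on $\cF_r$, where
\[
\mu_k(r)=1+p'_k(\lambda_{k,j}(r)-1).
\]
Every subproduct is also a likelihood ratio, and hence a martingale.

\emph{Step 2: Inner devices.} Put $U_k=\max_\Gamma\lambda_{k,\Gamma}$ and $V_k=\min_\Gamma\lambda_{k,\Gamma}$. Since $\lambda_{k,\emptyset}=1$, we have $V_k\le1\le U_k\le e^{\eps_k}V_k$. Both $U_k$ and $1-V_k$ are bounded nonnegative submartingales. Any such process $W$ satisfies
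\begin{equation}\label{eq:tele}
\Exp_\infty[(W(r_j)-W(r_{j-1}))^2]\le\Exp_\infty[W(r_j)^2]-\Exp_\infty[W(r_{j-1})^2].
\end{equation}
In block $j$, define the nonnegative submartingales
\[
\delta_k(r)=\big(U_k(r)-U_k(r_{j-1})\big)^++\big(V_k(r_{j-1})-V_k(r)\big)^+,\qquad Q^{\rm in}_j=\sum_{k\text{ inner}}p_k'^2\delta_k^2 .
\]
Summing \eqref{eq:tele} over $j$ gives
\begin{equation}\label{eq:Qin}
\sum_{j=1}^N\Exp_\infty[Q^{\rm in}_j(r_j)]\le cM_\cS .
\end{equation}

Fix an inner $k$, drop its index from $p'$ and $\eps$, and let $V=V_k(r_{j-1})\in[e^{-\eps},1]$. Throughout block $j$, $\lambda_{k,j}(r)$ is within $\delta_k(r)$ of the interval $[V,e^\eps V]$. Put $\mu^-=1+p'(V-1)$ and $\mu^+=1+p'(e^\eps V-1)$. Let $\chi$ be the affine function that agrees with $-\log$ at $1/\mu^-$ and $1/\mu^+$. Its slope $s_k$ is $\cF_{r_{j-1}}$-measurable, and $|s_k|\le e^\eps$.

Choose $q\in[0,1]$ with $V=1/(1-q+e^\eps q)$, and let $\hat q=q+p'(q^+-q)$. Then $\hat q=\mu^+q$ and $1-\hat q=\mu^-(1-q)$. So $\hat q/\mu^++(1-\hat q)/\mu^-=1$, and
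\[
\chi(1)=\hat q\log\mu^++(1-\hat q)\log\mu^-=\kl(\hat q\|q)\le C(p',\eps).
\]
By the error formula for linear interpolation, for some $\xi\in[e^{-\eps},e^\eps]$,
\[
\log\mu_k-\chi(1/\mu_k)=\frac1{2\xi^2}\Big(\frac1{\mu_k}-\frac1{\mu^-}\Big)\Big(\frac1{\mu_k}-\frac1{\mu^+}\Big).
\]
This is nonpositive when $\lambda_{k,j}\in[V,e^\eps V]$. Otherwise one bracket is at most $cp'\delta_k$ in absolute value and the other is at most $cp'$. Summing over inner devices, and using \eqref{eq:pprime} and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:inner}
\sum_{k\text{ inner}}(\mu_k-1)^2\le cM_\cS,\qquad
\sum_{k\text{ inner}}\Big[\log\mu_k-s_k\Big(\frac1{\mu_k}-1\Big)\Big]\le J_\cS+c\sqrt{M_\cS(1+Q^{\rm in}_j)}.
\end{equation}

\emph{Step 3: Outer devices.} Let $k$ be in class $g\notin\cS$. Let $\theta$ attain $B_g(n)$, and define $h$ by $h^\theta=e^{n\psi_g(\theta)}\sqrt{1+M_g}$. Then $h\sqrt{1+M_g}=e^{B_g(n)}$. Since $\Exp_\infty[L_{k,j}^{1+\theta}]=e^{n\psi_g(\theta)}$,
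\begin{equation}\label{eq:trunc}
\Exp_\infty[L_{k,j};L_{k,j}>h]\le\frac1{\sqrt{1+M_g}},\qquad\Exp_\infty[L_{k,j}^2;L_{k,j}\le h]\le\frac{h}{\sqrt{1+M_g}}.
\end{equation}
Let $\xi_{k,j}$ be $L_{k,j}\ind{L_{k,j}\le h}$ minus its mean, and put
\[
a_{k,j}(r)=\int\phi_{k,r}\,\xi_{k,j}=\int(\phi_{k,r}-1)L_{k,j}\ind{L_{k,j}\le h},\qquad Q^{\rm out}_j=\sum_{k\text{ outer}}p_k'^2a_{k,j}^2 .
\]
Each $a_{k,j}$ is a martingale bounded by $e^{\eps_k}$ that vanishes at $r_{j-1}$. The functions $\xi_{k,1},\dots,\xi_{k,N}$ are orthogonal, and $\int\phi_{k,r}^2\le e^{\eps_k}$. Bessel's inequality and \eqref{eq:trunc} therefore give $\sum_ja_{k,j}(r_N)^2\le e^{\eps_k}h/\sqrt{1+M_g}$. As $a_{k,j}^2$ is a submartingale,
\begin{equation}\label{eq:Qout}
\sum_{j=1}^N\Exp_\infty[Q^{\rm out}_j(r_j)]\le ce^B .
\end{equation}
By \eqref{eq:trunc}, $|\lambda_{k,j}-1-a_{k,j}|\le e^{\eps_k}/\sqrt{1+M_g}$. Take $s_k=-1$, and use $\log\mu+1/\mu-1\le c(\mu-1)^2$. This yields
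\begin{equation}\label{eq:outer}
\sum_{k\text{ outer}}(\mu_k-1)^2\le c(1+Q^{\rm out}_j),\qquad
\sum_{k\text{ outer}}\Big[\log\mu_k-s_k\Big(\frac1{\mu_k}-1\Big)\Big]\le c(1+Q^{\rm out}_j).
\end{equation}

\emph{Step 4: A quiet block.} The probabilities of an alarm in the different blocks sum to at most one. Add them to \eqref{eq:Qin}. Divide the resulting inequality and \eqref{eq:Qout} by their right sides, add the two, and compare with \eqref{eq:N}. We find a block $j$ with $\Pro_\infty(\T>\tau_j)>0$ such that, for $P=\Pro_\infty(\cdot\mid\T>\tau_j)$ and $F=\{\T\le\tau_j+n\}$,
\begin{equation}\label{eq:quiet}
P(F)+\Exp_P[Q^{\rm in}_j(r_j)]\le\frac{cn(1+M_\cS)}{\gamma},\qquad\Exp_P[Q^{\rm out}_j(r_j)]\le\frac{cne^B}{\gamma}.
\end{equation}
Apply Lemma~\ref{lem:com} on $r_{j-1}\le r\le r_j$ with $Q=Q^{\rm in}_j+Q^{\rm out}_j$. A message changes at most one term of $Q$, so the increments of $Q$ are bounded by a constant. By \eqref{eq:inner} and \eqref{eq:outer}, condition \eqref{eq:hyp} holds with $J=J_\cS$ and $v=c(1+M_\cS)$. The delay guarantee gives $\bar P(F)\ge(1-\beta)/2$. Hence
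\[
\frac{cn}{\gamma}(1+M_\cS+e^B)\ge\exp\big(-J_\cS-c\sqrt{1+M_\cS}\big).
\]
Since $B\ge0$ and $M_\cS\le cJ_\cS$, this proves \eqref{eq:converse}.

\emph{Step 5: No feedback.} Let $dP'=\prod_{k\text{ inner}}\mu_k(r_j)\,dP$. Without feedback, the messages of different devices are independent given $\cF_{r_{j-1}}$. So the outer processes keep their law and their martingale properties under $P'$. Lemma~\ref{lem:com}, applied to $P'$ and the outer devices with $J=0$, gives $P'(F)+\Exp_P[Q_j^{\rm out}(r_j)]\ge1/c$. By \eqref{eq:quiet}, either $\log(\gamma/n)\le B+c$ or $P'(F)\ge1/c$. In the second case, apply Lemma~\ref{lem:com} to $P$ and the inner devices. With \eqref{eq:quiet}, it gives $\log(\gamma/n)\le J_\cS+c\sqrt{1+J_\cS}$.
\end{proof}

The upper and lower bounds match, which gives our main result.

\begin{theorem}[Optimal delay]\label{thm:main}
Fix $\beta\in(0,1)$ and let $\gamma\to\infty$.
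\begin{enumerate}
\item[(a)] If $\rho\le1$, then $D^*_\beta(\gamma)=\gamma^{1-\rho+o(1)}$.
\item[(b)] If $\rho>1$, then
\[
\frac{D^*_\beta(\gamma)}{\log\gamma}\longrightarrow d^*(1)=\max_{\cS:\,\rho_\cS<1}\ \min_{g\notin\cS}\ d_g(1-\rho_\cS).
\]
In particular, when $K=\gamma^{o(1)}$ the limit is $\displaystyle\max_{\cS:\,\rho_\cS<1}\frac{1-\rho_\cS}{\max_{g\notin\cS}I_g}$.
\item[(c)] The lower bounds in (a) and (b) also hold for $\mathrm{CADD}^*(\gamma)$. If $\rho=\infty$, then $\mathrm{CADD}^*(\gamma)/\log\gamma\to d^*(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound is \eqref{eq:converse} with $\cS=[G]$. For the upper bound, use Theorems~\ref{thm:arl} and~\ref{thm:delay} and let $y\uparrow\rho$. If $\rho=0$, use $\T=\lceil\gamma\rceil$.

(b) For the upper bound, take $y=1$ and let $d\downarrow d^*(1)$. For the lower bound, suppose that $n=D^*_\beta(\gamma)\le d\log\gamma$ along a subsequence, with $d<d^*(1)$. Let $\cS$ attain $d^*(1)$. For each $g\notin\cS$ there is $\theta\in(0,1]$ with $d\psi_g(\theta)+\frac{1+\theta}2\kappa_g<\theta(1-\rho_\cS)$. Thus $\limsup B_g(n)/\log\gamma<1-\rho_\cS$. Dividing \eqref{eq:converse} by $\log\gamma$ gives a contradiction.

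(c) Markov's inequality gives $D_\beta\le\lceil\mathrm{CADD}/\beta\rceil$. Letting $\beta\uparrow1$ transfers the lower bounds. The upper bound is the second claim of Theorem~\ref{thm:delay}.
\end{proof}

In the classical theory, Lorden's and Pollak's criteria have the same first-order optimum \cite{Lai}. Here they can be exponentially far apart, because in the worst history every device has already used its budget.

\begin{theorem}[Lorden's criterion]\label{thm:lorden}
Every private protocol with $\Exp_\infty[\T]\ge\gamma$ satisfies
\[
\mathrm{WADD}(\T)\ge\frac{\gamma}{c\,(1+\sum_gM_g)} .
\]
\end{theorem}

\begin{proof}
We may assume that $\mathrm{WADD}(\T)$ is finite, and it is at least one. Let $n=\lceil2\,\mathrm{WADD}(\T)\rceil$, and use the notation of Steps 1 and 2 with $\cS=[G]$. At $r_{j-1}$, the maximum defining $U_k$ is attained by an $\cF_{r_{j-1}}$-measurable set $\Gamma_k\subseteq[j-1]$. In block $j$, redefine
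\[
\mu_k=1+p'_k(\tilde\lambda_k-1),\qquad\tilde\lambda_k(r)=\frac{\lambda_{k,\Gamma_k\cup\{j\}}(r)}{U_k(r_{j-1})},\qquad Q_j=\sum_k(\mu_k-1)^2 .
\]
The numerator of $\tilde\lambda_k$ is a martingale that starts at $U_k(r_{j-1})\ge1$ and never exceeds $U_k(r)$. Hence
\[
\Exp_\infty[(\tilde\lambda_k(r_j)-1)^2]\le\Exp_\infty[U_k(r_j)^2]-\Exp_\infty[U_k(r_{j-1})^2],
\]
and so $\sum_j\Exp_\infty[Q_j(r_j)]\le c\sum_gM_g$.

Fix the board at $r_{j-1}$. Then $\prod_{k\in A}\tilde\lambda_k$ is the conditional likelihood ratio of the later messages when each stream $k\in A$ follows $f_{1,k}$ on the blocks in $\Gamma_k\cup\{j\}$. Under that law, the data up to $\tau_j$ are absolutely continuous with respect to their $\Pro_\infty$-posterior. Given those data, block $j$ evolves as under $\Pro^A_{\tau_j}$. So for admissible $A$, Markov's inequality shows that $\T\le\tau_j+n$ has probability at least $1/2$.

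Lemma~\ref{lem:com} now applies to $\Pro_\infty(\cdot\mid\T>\tau_j)$ with $s_k=-1$, $J=0$, $v=c$ and $\alpha=1/4$. It gives
\[
\Pro_\infty(\tau_j<\T\le\tau_j+n)+\Exp_\infty[Q_j(r_j)]\ge\Pro_\infty(\T>\tau_j)/c .
\]
Sum over $j$ and use \eqref{eq:N}.
\end{proof}

\begin{remark}[Tightness for Lorden's criterion]
For one class with $m=K$, the bound is tight up to a factor $O(\log\gamma)$. Divide the devices into groups whose size is a large multiple of $\log\gamma$. The groups report once each, at equally spaced times up to $\lceil2\gamma\rceil$, by randomized response on $\ind{\ell(X^k_t)>0}$. Each group's test errs with probability at most $\gamma^{-2}$. Stopping at the first positive test, or at $\lceil2\gamma\rceil$, gives $\mathrm{WADD}=O(1+\gamma\log\gamma/K)$.
\end{remark}

\begin{remark}[The loss comes from removing the curator]
Take one class, with $m^2/K$ at least a large multiple of $\log\gamma$. Replacing a whole stream moves each count $\sum_k\ind{\ell(X^k_t)>0}$ by at most one. A curator can therefore protect whole streams by running AboveThreshold \cite{DworkRoth} on these counts until time $\lceil2\gamma\rceil$. With probability $1-o(1)$, all fluctuations are $O(\sqrt{K\log\gamma}+\log\gamma/\eps)$, while the change shifts the mean by order $m$. The curator thus achieves $D_\beta=1$. Without a curator, and with $K=\gamma^{o(1)}$, the optimum is $(1+o(1))\log\gamma/I$.
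\end{remark}

\section{Numerical Results}\label{sec:num}

The values below are first-order limits computed from Theorem~\ref{thm:main}, not simulation results. We use the two distribution pairs considered in \cite{ZXZ}.

\subsection{Identical Streams}

Direct maximization in \eqref{eq:C} gives
\[
C(1,\eps)=a-1-\log a\ \text{ with } a=\frac{\eps}{1-e^{-\eps}},\qquad C(p,\eps)\sim\frac{p^2}2\sinh^2\frac\eps2\ \text{ as }p\to0 .
\]
At $\eps=1$, the threshold $\rho=1$ is $K\approx8.11\log\gamma$ when all streams are affected. For sparse changes it is $m\approx2.71\sqrt{K\log\gamma}$. The threshold does not depend on the densities, and above it the first-order delay does not depend on $\eps$.

For a Gaussian mean shift, $\psi(\theta)=I\theta(1+\theta)$. If $\rho>1$ and $m^2/K=\gamma^{\kappa+o(1)}$, then
\[
d^*(1)=\frac1I\times\begin{cases}(1-\sqrt{\kappa/2})^2,&0\le\kappa\le1/2,\\(1-\kappa)^+/2,&\kappa\ge1/2.\end{cases}
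\]
For $\mathcal N(0,1)\to\mathcal N(0.5,1)$, the values at $\kappa=0,\frac18,\frac12,1$ are $8$, $4.5$, $2$ and $0$.

\subsection{Heterogeneous Streams}

Let class 1 have the Gaussian shift above, with $\rho_1=0.9$. Let class 2 have the shift $\mathrm{Lap}(0,1)\to\mathrm{Lap}(0.2,1)$, for which $1/I_2\approx53.4$, with $\rho_2=0.2$. Used alone, the classes have optimal delays $\gamma^{0.1+o(1)}$ and $\gamma^{0.8+o(1)}$. Used together, they give
\[
d^*(1)=\max\{1/I_1,\ 0.1/I_2,\ 0.8/I_1\}=8 .
\]
Without feedback, Theorem~\ref{thm:lower} with $\cS=\{1\}$ forces a constant of at least $1/I_2\approx53.4$. Feedback is therefore necessary for first-order optimality.

\section{Conclusion}\label{sec:conc}

We determined the first-order optimal delay of multi-stream change detection when each device protects its whole stream and trusts no one. The result covers all fully interactive protocols, heterogeneous classes, and dense or sparse affected sets.

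Several questions remain. For $0<\rho<\infty$ we identify the optimal delay quantiles, but for the mean delay we have only a lower bound. At $\rho=1$ the quantile is determined only as $\gamma^{o(1)}$. We also assumed known densities and known lower bounds $m_g$, and we have not determined the cost of adapting to them.

\end{document}
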